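# SINGLE-LIMIT CONVERGENCE OF RANDOMIZED ALGORITHMS FOR CONVEX SEMI-INFINITE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-infinite programming, constraint sampling, penalty methods, error bounds, convergence of iterates, lower bounds.

## Abstract

This paper determines when an algorithm that examines one constraint at a time can converge to a single solution of a convex semi-infinite program whose solution need not be unique. The problems considered have bounded gradients and a compact feasible set. They are grouped into classes according to the error bounds satisfied by their mean square constraint violation. For such a class, some algorithm converges to a solution with a probability bounded away from zero if and only if the error bounds have a common minorant. In that case, the stochastic penalty algorithm of Tadić, Meyn and Tempo converges almost surely with suitably chosen gains. In particular, no algorithm has a success probability bounded away from zero on all linear problems with two variables, a Slater point and smooth coefficients on the index set $R^q$. For regular error bounds of at least polynomial decay, the exact condition on the gains is also obtained.

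## 1 Introduction

This paper concerns the minimization of a convex function under infinitely many convex constraints. Tadić, Meyn and Tempo [17] proposed to sample one constraint per iteration and to take a gradient step on a penalized objective whose penalty parameter tends to infinity. They stated, with the proof deferred to a later paper, that bounded runs converge almost surely to a minimizer. Their hypotheses contain no constraint qualification, no error bound and no explicit requirement that the minimizer be unique. Uniqueness often fails in semi-infinite programming, for instance in multivariate Chebyshev approximation. It is then important to know whether the iterates settle at one solution or keep moving along the solution set.

Later results on the convergence of iterates use additional hypotheses. Random projection methods are analyzed under linear regularity of the constraints [13], [19], which typically fails when there is a continuum of them. For deterministic methods with a varying penalty, the distance to the solution set tends to zero under mild conditions [5], [16]. Convergence to a point follows from the summability condition of Attouch and Czarnecki [1], [2]. For a fixed objective, Łojasiewicz inequalities serve the same purpose [8].

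On the negative side, particular approximation paths are known to oscillate, including best $L^p$ approximations [9] and central paths [4], [11]. The lower bounds of [20] for hierarchical minimization concern a prescribed number of steps and do not exclude convergence. These results leave open whether a better algorithm, such as a regularized or averaged version of the scenario approach [6], would always converge.

We settle this question for convex problems with bounded gradients and a compact feasible set. Every such problem satisfies some error bound, which is described by a function that we call a modulus. There are two main results.

* Consider all problems on the index set $R^q$ having a modulus in a given family. An algorithm which converges to a solution on each of them, with a probability bounded away from zero, exists if and only if the family has a common minorant. When it does, the algorithm of [17] with suitable gains converges with probability one (Theorems 2 and 3). Thus, some prior error bound is indispensable, an arbitrarily weak one suffices, and no algorithm can solve a class of this kind which that of [17] cannot. The lower bound allows unlimited memory and adaptively chosen constraints.

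* For a regular modulus of at least polynomial decay, a summability condition of the Attouch–Czarnecki type is necessary as well as sufficient (Theorem 4). For problems with a Slater point and constraints that are $s$-Hölder on $[0,1]^q$, the condition is $\sum_n\gamma_n\delta_n^{-s/(s+q)}<\infty$, where $\gamma_n$ is the step size and $\delta_n$ is the penalty parameter. As a consequence, Theorem 3 of [17] holds only if its hypotheses are understood to include uniqueness or some similar restriction.

The sufficiency proofs adapt the Fejér-type arguments of [1], [2], [5]. The contribution lies in the converses, for which we know of no earlier counterpart. The lower bound draws on category and locking arguments from statistics and inductive inference [3], [7], [14], and on a diagonal argument of the kind used in [18].

Section 2 describes the problems and their moduli, and Section 3 gives a sufficient condition for convergence. Arbitrary algorithms are treated in Section 4, and the choice of gains in Section 5.

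## 2 Semi-Infinite Programming Problems and Their Moduli

Let $\mathcal Y\subseteq R^q$ be closed, and let $\mu$ be a probability measure on $\mathcal Y$. For $f:R^p\to R$ and $g:R^p\times\mathcal Y\to R$, the problem is

$$\min f(x)\quad\text{subject to:}\quad g(x,y)\le0,\ \ \forall y\in\mathcal Y. \tag{1}$$

Its feasible set, optimal value and solution set are denoted by $D$, $f_*$ and $S$. The Euclidean distance is denoted by $d(\cdot,\cdot)$, and $t_+=\max\{0,t\}$. The word *problem* always refers to (1) under the following assumptions:

**A1** *The support of $\mu$ is $\mathcal Y$, and $g(x,\cdot)$ is continuous for every $x$.*

**A2** *$f$ and $g(\cdot,y)$ are convex and differentiable. There are constants $L,G$ with $\|\nabla f(x)\|\le L$ and $\|\nabla_xg(x,y)\|\le G$ for all $x,y$.*

**A3** *$D$ is nonempty and compact.*

A *Slater point* is a point $x$ with $\sup_y g(x,y)<0$. A *planar linear problem* is a problem in which $x=(u,v)\in R^2$, $f(x)=v$, and each $g(\cdot,y)$ is affine. Put

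$$\psi(x)=\frac12\int g_+(x,y)^2\,\mu(dy).$$

This function is finite and convex. By A1, it vanishes exactly on $D$ [17, Theorem 1].

A *modulus* is a nondecreasing function $\rho:(0,1]\to(0,1]$. A problem *has modulus $\rho$* if, for some $c\in(0,1]$,

$$\psi(x)\ge c\,d(x,D)^2\,\rho(c\,d(x,D))\quad\text{whenever }0<d(x,D)\le1. \tag{2}$$

Since $\rho\le1$ and $\psi$ is continuous and positive outside $D$, it is enough to verify (2) for small $d(x,D)$.

A family $\Omega$ of moduli has a *common minorant* if there is a modulus $\rho_0$ such that each $\rho\in\Omega$ satisfies $\rho\ge\rho_0$ on some interval $(0,t_\rho]$.

**Remark** *Every problem has a modulus, namely $\min\{1,\inf\{\psi(x)/d(x,D)^2:t\le d(x,D)\le1\}\}$. Linear regularity corresponds to $\rho\equiv1$. The family $\{t^\alpha:\alpha>0\}$ has the common minorant $e^{-1/t}$. The family of all moduli has none, since it contains $t\rho_0(t)$ for every $\rho_0$.*

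The effect of the modulus on the algorithm is expressed through the penalty gap

$$\Delta(\delta)=\sup_x\{f_*-f(x)-\delta\psi(x)\}\ge0 .$$

**Lemma 1** *Let (2) hold, and let $t\in(0,1]$. If $\delta\,ct\,\rho(ct)\ge L$, then $\Delta(\delta)\le Lt$.*

**Proof** Let $r=d(x,D)$. Then $f_*-f(x)\le Lr$, which settles the case $r\le t$. If $r>t$, let $x'$ be the point at distance $t$ from $D$ on the segment joining $x$ to its projection on $D$. By convexity, $\psi(x)\ge(r/t)\psi(x')\ge r\,ct\,\rho(ct)$. Hence $\delta\psi(x)\ge Lr$. ■

## 3 The Stochastic Penalty Algorithm

With the quadratic penalty, the algorithm of [17] is

$$X_{n+1}=X_n-\gamma_n\big(\nabla f(X_n)+\delta_n\,g_+(X_n,Y_n)\nabla_xg(X_n,Y_n)\big),\quad n\ge1. \tag{3}$$

Here $X_1$ is deterministic and $Y_1,Y_2,\dots$ are independent with law $\mu$. Let $\mathcal F_n$ be the $\sigma$-field generated by $Y_1,\dots,Y_{n-1}$. The gains $\gamma_n,\delta_n$ are positive and satisfy the following assumptions:

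**B1** *$\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

**B2** *$\{\delta_n\}$ is nondecreasing, $\delta_n\to\infty$ and $\gamma_n\delta_n\to0$.*

**Theorem 1** *Let A1 – A3, B1 and B2 hold.*

*(i) $d(X_n,S)\to0$ w.p.1. In particular, the iterates are bounded w.p.1.*

*(ii) If $\sum_{n\ge n_0}\gamma_n\Delta(\delta_n)<\infty$ for some $n_0$, then $X_n$ converges w.p.1 to a point of $S$.*

**Proof** We consider only $n$ so large that $\gamma_n\delta_nG^2\le1/2$. Let $z\in S$. Convexity gives $\langle\nabla f(x),x-z\rangle\ge f(x)-f_*$ and $\langle\nabla_xg(x,y),x-z\rangle\ge g(x,y)$. The squared length of the step in (3) is at most $2L^2\gamma_n^2+\gamma_n\delta_n g_+(X_n,Y_n)^2$. Therefore,

$$\|X_{n+1}-z\|^2\le\|X_n-z\|^2-2\gamma_n\Big(f(X_n)-f_*+\frac{\delta_n}2g_+(X_n,Y_n)^2\Big)+2L^2\gamma_n^2. \tag{4}$$

(i) Put $d_n=d(X_n,S)$, and take for $z$ the projection of $X_n$ on $S$. Since $f(X_n)-f_*\ge-Ld_n$, (4) gives $d_{n+1}\le d_n+2L\gamma_n$.

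Fix $\varepsilon>0$. At each point of the compact set $\Sigma=\{x:d(x,S)=\varepsilon\}$, either $\psi>0$ or $f>f_*$. Hence there are $M,\eta>0$ with $f-f_*+M\psi\ge\eta$ on $\Sigma$. Suppose that $\delta_n\ge M$ and $d_n\ge\varepsilon$, and define

$$X_n'=z+\frac\varepsilon{d_n}(X_n-z)\in\Sigma,\qquad \xi_n=f(X_n')-f_*+\frac M2g_+(X_n',Y_n)^2 .$$

The variables $\xi_n$ are uniformly bounded, and $E(\xi_n|\mathcal F_n)\ge\eta$. The function $f-f_*+\frac M2g_+(\cdot,Y_n)^2$ is convex and vanishes at $z$, so the bracket in (4) is at least $d_n\xi_n/\varepsilon$. Using $\sqrt{a^2+b}\le a+b/(2a)$, we obtain

$$d_{n+1}\le d_n-\eta\gamma_n/\varepsilon+R_n,\qquad R_n=\big(\gamma_n(E(\xi_n|\mathcal F_n)-\xi_n)+L^2\gamma_n^2\big)/\varepsilon .$$

Set $R_n=0$ when $d_n<\varepsilon$. By B1 and the martingale convergence theorem, $\sum_nR_n$ converges w.p.1. Since $\sum_n\gamma_n=\infty$, we have $d_n<\varepsilon$ infinitely often. If $m$ is the last such index before $n$, then

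$$d_n\le\varepsilon+2L\gamma_m+\sum_{m<k<n}R_k.$$

Hence $\limsup_nd_n\le\varepsilon$ w.p.1, and (i) follows.

(ii) For fixed $z\in S$, (4) yields

$$E(\|X_{n+1}-z\|^2|\mathcal F_n)\le\|X_n-z\|^2+2\gamma_n\Delta(\delta_n)+2L^2\gamma_n^2 .$$

Thus $\|X_n-z\|$ converges w.p.1 [15]. Almost surely, this holds for all $z$ in a countable dense subset of $S$, and hence for all $z\in S$. By (i), $X_n$ has a cluster point in $S$. Taking that point for $z$ completes the proof. ■

## 4 Arbitrary Algorithms

In this section, $\mathcal Y=R^q$ and $\mu$ is any probability measure with full support, unless stated otherwise.

An *algorithm* for planar linear problems uses a random seed and makes a sequence of queries $y\in R^q$. The answer to a query $y$ is the affine function $g(\cdot,y)$. Each query is a measurable function of the seed and the earlier answers. The output $X_n=(u_n,v_n)$ is a measurable function of the seed and the first $n$ answers. The algorithm *succeeds* if $X_n$ converges to a point of $S$.

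This model includes (3), deterministic grids, adaptive discretization based on finitely many evaluations per step, and the scenario approach with any regularization or tie-breaking rule.

**Theorem 2** *Let $\Omega$ be a family of moduli with no common minorant. For every algorithm and every $\varepsilon>0$, there is a planar linear problem on which the algorithm succeeds with probability less than $\varepsilon$. The problem has a modulus in $\Omega$, a Slater point, and coefficients which are $C^\infty$ in $y$.*

The proof needs some notation and two lemmas. Fix an algorithm.

A *line* is an affine function $\ell(u)$ with rational coefficients such that $-1\le\ell<0$ on $[-1,1]$. To a sequence of lines $\ell_1,\ell_2,\dots$ we associate the constraints

$$g_{-2}=u-1,\quad g_{-1}=-u-1,\quad g_0=v-1,\quad g_k=\ell_k(u)-v\ \ (k\ge1).$$

Let $\{\beta_k\}_{k\ge-2}$ be a $C^\infty$ partition of unity on $R$, with derivatives of each order bounded uniformly in $k$. We require that $\beta_k=1$ on $[k-\frac14,k+\frac14]$, and that $\beta_k=0$ outside $(k-1,k+1)$ for $k\ge-1$. Writing $y^1$ for the first coordinate of $y$, set

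$$g(x,y)=\sum_{k\ge-2}\beta_k(y^1)\,g_k(x). \tag{5}$$

This is a planar linear problem with smooth coefficients and the Slater point $(0,1/2)$. We identify it with its sequence of lines. It satisfies

$$\psi(x)\ge\frac12\sum_km_k\,(g_k(x))_+^2,\qquad m_k=\mu\{|y^1-k|\le1/4\}>0. \tag{6}$$

A *state* is a tuple $w=(\ell_1,\dots,\ell_k;H,\eta)$ of $k\ge0$ lines and two rational numbers with $-1\le H-\eta<H\le0$, for which the interval

$$J(w)=\{u\in(-1,1):\ell_i(u)<H\text{ for all }i\le k\}$$

is nonempty. The *length* of $w$ is $k$. There are countably many states.

Let $\mathcal X(w)$ be the set of sequences which begin with $\ell_1,\dots,\ell_k$, converge to the constant $H$, and satisfy

$$H-\eta\le\ell_i<H\ \text{ on }[-1,1],\qquad i>k. \tag{7}$$

This set is nonempty. All its members have the same feasible set and the same solution set:

$$D=\{|u|\le1,\ H\le v\le1,\ v\ge\ell_i(u)\text{ for }i\le k\},\qquad S=\overline{J(w)}\times\{H\}. \tag{8}$$

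A *refinement* $w'$ of $w$ is obtained by appending finitely many lines satisfying (7), and replacing $\eta$ by a positive rational number not exceeding it. Then $\mathcal X(w')\subseteq\mathcal X(w)$ and $J(w')=J(w)$.

For a closed interval $K$, an integer $N\ge1$ and $a>0$, let $\mathcal C(K,N,a)$ be the set of sequences for which

$$P\big(d(u_n,K)\ge1/N\text{ for all }n\ge N\big)\ge a .$$

**Lemma 2** *If every initial segment of a sequence is also an initial segment of a member of $\mathcal C(K,N,a)$, then the sequence belongs to $\mathcal C(K,N,a)$.*

**Proof** Fix $n'\ge N$ and $\zeta>0$, and run the algorithm on the given sequence. For large $k$, its first $n'$ queries all satisfy $y^1\le k$ with probability at least $1-\zeta$. The answers to such queries depend only on $\ell_1,\dots,\ell_k$. On this event, the run agrees up to time $n'$ with the run, from the same seed, on a member of $\mathcal C(K,N,a)$ having the same first $k$ lines. Hence

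$$P\big(d(u_n,K)\ge1/N\text{ for }N\le n\le n'\big)\ge a-\zeta.$$

Let $\zeta\to0$ and then $n'\to\infty$. ■

The next lemma is a form of Baire's theorem which remains valid for the problems with a modulus in $\Omega$.

**Lemma 3** *Let $\Omega$ have no common minorant, and let $w$ be a state. Suppose that the sets $\mathcal C_1,\mathcal C_2,\dots$ cover those members of $\mathcal X(w)$ which have a modulus in $\Omega$. Then there are an index $m$ and a refinement $w'$ of $w$ such that $\mathcal X(w'')\cap\mathcal C_m\ne\emptyset$ for every refinement $w''$ of $w'$.*

**Proof** Suppose the contrary. For every $m$ and every refinement $w'$ of $w$, choose a strictly longer refinement $\Gamma_m(w')$ of $w'$ with $\mathcal X(\Gamma_m(w'))\cap\mathcal C_m=\emptyset$. Let $w'[j]$ denote $w'$ with its $\eta$ replaced by $\min\{\eta,2^{-j}\}$. Define

$$\varphi_{m,w'}(j)=\sum_{i>k'}m_i\in(0,1],\qquad\text{where }k'\text{ is the length of }\Gamma_m(w'[j]).$$

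Enumerate these countably many functions of $j\ge0$ as $\varphi_0,\varphi_1,\dots$, and put

$$\rho_0(t)=\min_{i,j'\le j}\varphi_i(j')\quad\text{for }2^{-j-1}<t\le2^{-j}.$$

Then $\rho_0$ is a modulus, and $\rho_0(2^{-j})\le\varphi_i(j)$ for $j\ge i$. Some $\rho\in\Omega$ satisfies $\rho(2^{-j})\le\rho_0(2^{-j})$ for infinitely many $j$. Indeed, otherwise monotonicity would make $t\mapsto\rho_0(t/2)$ a common minorant of $\Omega$.

Starting from $w_0=w$, we can therefore choose $j_1<j_2<\cdots$ and states $w_m$ such that

$$\rho(2^{-j_m})\le\varphi_{m,w_{m-1}}(j_m),\qquad w_m=\Gamma_m(w_{m-1}[j_m]).$$

These states determine a sequence of lines which lies in every $\mathcal X(w_m)$, and hence in no $\mathcal C_m$. To reach a contradiction, it remains to show that this sequence has modulus $\rho$.

Let $2^{-j_{m+1}}<t\le2^{-j_m}$. Every line beyond those of $w_m$ is within $t$ of $H$ on $[-1,1]$, and hence within $2t$ of $H$ on $[-2,2]$. The weights $m_i$ of these lines add up to $\varphi_{m,w_{m-1}}(j_m)\ge\rho(t)$. Thus, for all $t\le 2^{-j_1}$,

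$$\sum\{m_i:\ i\ge1,\ |\ell_i-H|\le2t\text{ on }[-2,2]\}\ge\rho(t). \tag{9}$$

Now let $r=d(x,D)>0$ be small, so that in particular $|u|\le2$. By Hoffman's bound for a finite system of linear inequalities [12], one of the inequalities defining $D$ in (8) is violated by at least $br$, where $b>0$ does not depend on $x$. If that inequality is one of $g_{-2},\dots,g_k$, then (6) bounds $\psi(x)$ below by a positive constant times $r^2$. Otherwise $H-v\ge br$, and (6) and (9) with $t=br/4$ give

$$\psi(x)\ge\tfrac18b^2r^2\rho(br/4).$$

Hence (2) holds. ■

**Proof of Theorem 2** Suppose that the algorithm succeeds with probability at least $\varepsilon$ on every problem (5) that has a modulus in $\Omega$. Call a state $w$ *$a$-bad* if

$$P\big(\liminf_nd(u_n,J(w))>0\big)\ge a\quad\text{for every member of }\mathcal X(w).$$

The state with no lines, $H=0$ and $\eta=1$ is $0$-bad. We show that the existence of an $a$-bad state implies the existence of an $(a+\varepsilon/2)$-bad state. Repeating this step gives a probability larger than one, which is the desired contradiction.

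Let $w$ be $a$-bad, with level $H$. Choose $M>2/\varepsilon$ disjoint nondegenerate closed intervals $K_1,\dots,K_M\subset J(w)$ with rational endpoints. Consider a member of $\mathcal X(w)$ with a modulus in $\Omega$. By (8), success is disjoint from the event $\{\liminf_nd(u_n,J(w))>0\}$, so their union has probability at least $a+\varepsilon$. For some $i$, the event that $u_n$ converges to a point of $K_i$ has probability at most $1/M$. On the rest of the union, $\liminf_nd(u_n,K_i)>0$. Consequently,

$$P\big(\liminf_nd(u_n,K_i)>0\big)>a+\varepsilon/2,$$

and the problem belongs to $\mathcal C(K_i,N,a+\varepsilon/2)$ for some $N$.

Apply Lemma 3 to this countable family of sets. It gives a set $\mathcal C=\mathcal C(K_i,N,a+\varepsilon/2)$ and a refinement $w'=(\ell_1,\dots,\ell_k;H,\eta)$ of $w$ such that $\mathcal X(w'')$ meets $\mathcal C$ for every refinement $w''$ of $w'$. By Lemma 2,

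$$\text{every sequence which begins with }\ell_1,\dots,\ell_k\text{ and satisfies (7) belongs to }\mathcal C. \tag{10}$$

The point of (10) is that it does not require the sequence to converge to $H$. We may therefore lower the level and shrink the solution set to $K_i$.

Write $K_i=[\alpha,\alpha']$. Since $K_i\subset J(w')$, there is a rational $\zeta\in(0,\eta/5]$ such that $\ell_1,\dots,\ell_k\le H-4\zeta$ on $K_i$. Define

$$H^*=H-3\zeta,\qquad\ell_-(u)=H^*+\zeta(\alpha-u),\qquad\ell_+(u)=H^*+\zeta(u-\alpha'),$$

and let $w^*=(\ell_1,\dots,\ell_k,\ell_-,\ell_+;H^*,\zeta)$. This is a state, with $J(w^*)=(\alpha,\alpha')$.

In every member of $\mathcal X(w^*)$, the lines after the $k$th take values in $[H-5\zeta,H-\zeta]$ on $[-1,1]$. Hence (10) gives $\mathcal X(w^*)\subseteq\mathcal C$, and $w^*$ is $(a+\varepsilon/2)$-bad. ■

**Theorem 3** *Let $\mathcal Y=R^q$, let $\mu$ have full support, and let $\Omega$ be a family of moduli. The following statements are equivalent:*

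*(a) $\Omega$ has a common minorant.*

*(b) There are gains satisfying B1 and B2 with which (3) converges w.p.1 to a solution of every problem satisfying A1 – A3 and having a modulus in $\Omega$, in every dimension $p$ and from every initial point.*

*(c) There are an algorithm and an $\varepsilon>0$ such that the algorithm succeeds with probability at least $\varepsilon$ on every planar linear problem with a modulus in $\Omega$.*

**Proof** Clearly (b) implies (c), and Theorem 2 shows that (c) implies (a).

Let $\rho_0$ be a common minorant. Put $N_0=1$, and choose integers $N_j\ge2N_{j-1}$ with $\sqrt{N_j}\ge8^j/\rho_0(4^{-j})$ for $j\ge1$. Define

$$\delta_n=\sqrt n,\qquad\gamma_n=\frac1{N_{j+1}-N_j}\quad\text{for }N_j\le n<N_{j+1}.$$

On the $j$th block, the $\gamma_n$ add up to $1$, their squares add up to at most $2^{-j}$, and $\gamma_n\delta_n\le2/\sqrt{N_{j+1}}$. Thus B1 and B2 hold.

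Let a problem satisfy (2) with $\rho\in\Omega$, and let $t=2^{-j}$. For large $j$ and $n\ge N_j$,

$$\delta_n\,ct\,\rho(ct)\ge\sqrt{N_j}\,4^{-j}\rho_0(4^{-j})\ge2^j\ge L .$$

Lemma 1 gives $\Delta(\delta_n)\le L2^{-j}$. Hence Theorem 1(ii) applies, and (b) follows. ■

The obstruction persists for a compact index set when the constraints are sampled.

**Corollary 1** *Let $\mathcal Y=[0,1]$, and consider an algorithm whose queries are independent uniform samples. For every $\varepsilon>0$, each of the following classes contains a problem on which the algorithm succeeds with probability less than $\varepsilon$:*

*(i) planar linear problems with continuous coefficients and a Slater point;*

*(ii) planar linear problems with $C^\infty$ coefficients.*

**Proof** For $g$ as in (5) with $q=1$, consider

$$g(x,1/y-4)\qquad\text{and}\qquad e^{-1/y}g(x,1/y-4),\qquad0<y\le1.$$

If the lines converge to $H$, the first function extends continuously to $y=0$ with the value $H-v$, and it keeps the Slater point. The second extends to a $C^\infty$ function with the value $0$. Both have the same $D$ and $S$ as $g$.

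A uniform sample of either function can be simulated by one query to $g$. Apply Theorem 2 to the resulting algorithm, with $\Omega$ the family of all moduli. The problem supplied by its proof lies in some $\mathcal X(w)$, so its lines converge. ■

**Remark** *In Theorem 3(c), the uniform bound $\varepsilon$ cannot be replaced by mere positivity. Draw a random affine subspace $A\subseteq R^p$ from a law charging every subspace defined by rational equations, and run (3) on the restrictions of $f$ and $g$ to $A$. If $\dim S=k$, the subspaces of codimension $k$ which meet the relative interior of $S$ transversally form a nonempty open set, so one of them is rational. For that subspace, the restricted problem has a unique solution, which lies in $S$. By Theorem 1(i), this method converges to a solution with positive probability on every problem.*

## 5 The Exact Condition on the Gains

We now fix one modulus and identify all the gains with which (3) converges. The modulus is assumed to be regular and of at least polynomial decay, in the following sense:

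**C1** *$\rho$ is continuous and strictly increasing, and there is $\theta<1$ such that $\rho(t/2)\le\theta\rho(t)$ for all $t\in(0,1]$.*

For large $n$, define $\kappa_n\in(0,1]$ by

$$\delta_n\kappa_n\rho(\kappa_n)=1. \tag{11}$$

By B2, $\kappa_n$ is nonincreasing and tends to zero. Sums involving $\kappa_n$ start at a sufficiently large index.

**Theorem 4** *Let B1, B2 and C1 hold.*

*(i) If $\sum_n\gamma_n\kappa_n<\infty$, then (3) converges w.p.1 to a solution of every problem satisfying A1 – A3 and having modulus $\rho$.*

*(ii) Let $\sum_n\gamma_n\kappa_n=\infty$, let $\mu$ be uniform on $\mathcal Y=[0,1]^q$, and let $X_1\in R^2$. Then there is a planar linear problem with modulus $\rho$ and a Slater point for which, w.p.1, the iterates of (3) are bounded and do not converge.*

We first describe the problems used for (ii). Let $r(y)$ be the largest coordinate of $y$. For $r(y)\le1/2$, define $t(y)\in[0,1]$ by $\rho(t(y))=\rho(1)(2r(y))^q$, with the convention $\rho(0)=0$. For $r(y)>1/2$, put $t(y)=\infty$. Then

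$$\mu\{t(y)\le\tau\}=m\rho(\tau),\quad0<\tau\le1,\qquad m=2^{-q}/\rho(1).$$

Let $\sigma:(0,1]\to[-1,1]$ be locally Lipschitz, with $\sigma(1)=0$ and $|t\sigma'(t)|\le4$ almost everywhere. For $r(y)\le1/2$, put

$$g(x,y)=-v-t\,(2+\sigma(t)u),\qquad t=t(y), \tag{12}$$

with the value $-v$ at $t=0$. As $r(y)$ runs from $1/2$ to $1$, let $g(\cdot,y)$ move piecewise linearly through the affine functions

$$-v-2,\quad-1,\quad u-1,\quad-1,\quad-u-1,\quad-1,\quad v-1,$$

resting at each of them on an interval of positive length.

This problem satisfies A1 – A3 and has the Slater point $(0,1/2)$. Its feasible set is $D=[-1,1]\times[0,1]$, and $S=[-1,1]\times\{0\}$.

It also has modulus $\rho$. Indeed, if $0<d=d(x,D)\le1$, then one of $|u|-1$, $v-1$ and $-v$ is at least $d/2$. In the first two cases, $\psi(x)$ is at least a positive constant times $d^2$. In the third case, $g(x,y)\ge d/4$ whenever $t(y)\le d/16$, so $\psi(x)\ge md^2\rho(d/16)/32$.

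**Lemma 4** *Let B1, B2 and C1 hold, and let $\sum_n\gamma_n\kappa_n=\infty$. If $\sigma=1$ on an interval $(0,t_1]$, then w.p.1, $u_n\ge1/2$ infinitely often. If $\sigma=-1$ there, then w.p.1, $u_n\le-1/2$ infinitely often.*

**Proof** The two cases are symmetric, so let $\sigma=1$ on $(0,t_1]$. Define $T_n=t(Y_n)$, $e_n=(-v_n)_+$ and

$$E_n=\{-3/2\le u_n<1/2,\ |v_n|\le t_1/2\}.$$

Let $Z_n=\gamma_n\delta_ng_+(X_n,Y_n)$ on $E_n\cap\{T_n\le t_1\}$. Elsewhere, let $Z_n=T_nZ_n=0$. Both $Z_n$ and $T_nZ_n$ are nonnegative and uniformly bounded.

On $E_n$, the only constraints with $t(y)>t_1$ which can be violated are the convex combinations of $-u-1$ and $-1$. These increase $u$ and leave $v$ unchanged. Hence, on $E_n$,

$$v_{n+1}=v_n-\gamma_n+Z_n,\qquad u_{n+1}\ge u_n+T_nZ_n. \tag{13}$$

We claim that there is a constant $C$ such that, whenever $\kappa_n\le t_1$,

$$E(\kappa_nZ_n|\mathcal F_n)\le\tfrac12\gamma_n\kappa_n+C\,E(T_nZ_n|\mathcal F_n). \tag{14}$$

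Only the event $E_n$ needs attention. By C1, there is $\beta\in(0,1)$ with $m\rho(\beta t)\le\rho(t)/10$ for all $t$. On $\{T_n>\beta\kappa_n\}$, we have $\kappa_nZ_n\le T_nZ_n/\beta$. Since $Z_n\le\gamma_n\delta_ne_n$, the event $\{T_n\le\beta\kappa_n\}$ contributes to the left side of (14) at most

$$\kappa_n\gamma_n\delta_ne_n\,m\rho(\beta\kappa_n)\le\gamma_ne_n/10,$$

by (11). If $e_n\le5\kappa_n$, this is at most $\gamma_n\kappa_n/2$. If $e_n>5\kappa_n$, then $g(X_n,Y_n)\ge e_n-\frac52\kappa_n\ge e_n/2$ whenever $\kappa_n/2<T_n\le\kappa_n$. In that case,

$$E(T_nZ_n|\mathcal F_n)\ge\frac{\kappa_n}2\,\gamma_n\delta_n\,\frac{e_n}2\,m(1-\theta)\rho(\kappa_n)=\frac{m(1-\theta)}4\gamma_ne_n .$$

This proves (14).

We use the conditional Borel–Cantelli lemma in the following form [10]. For uniformly bounded, nonnegative, $\mathcal F_{n+1}$-measurable variables $W_n$, the series $\sum W_n$ and $\sum E(W_n|\mathcal F_n)$ converge or diverge together w.p.1. When they diverge, the ratio of their partial sums tends to $1$.

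Suppose that $u_n<1/2$ for all large $n$ on an event $B$ of positive probability. By Theorem 1(i), almost surely on $B$ the event $E_n$ occurs for all large $n$. The second relation in (13) then gives $\sum T_nZ_n<\infty$, and hence $\sum E(T_nZ_n|\mathcal F_n)<\infty$. By (14),

$$\sum_{n\le N}E(\kappa_nZ_n|\mathcal F_n)\le\frac12\sum_{n\le N}\gamma_n\kappa_n+O(1).$$

On the other hand, $v_n$ is bounded and $\kappa_n$ decreases to zero, so $\sum\kappa_n(v_{n+1}-v_n)$ converges by summation by parts. The first relation in (13) therefore gives

$$\sum_{n\le N}\kappa_nZ_n=\sum_{n\le N}\gamma_n\kappa_n+O(1)\to\infty .$$

The last two displays contradict the conditional Borel–Cantelli lemma. ■

**Proof of Theorem 4** (i) For large $n$, apply Lemma 1 with $t=\max\{1,L\}\kappa_n/c$. By (11), its hypothesis holds, so $\Delta(\delta_n)=O(\kappa_n)$. The assertion follows from Theorem 1(ii).

(ii) We construct $\sigma$ in stages. Let $\sigma_0=0$, $n_0=0$ and $\tau_1=1/2$. Given $\tau_j$, let $\sigma_j$ equal $\sigma_{j-1}$ on $[2\tau_j,1]$, equal $(-1)^j$ on $(0,\tau_j]$, and be affine in between. By Lemma 4, there is $n_j>n_{j-1}$ such that, for the problem defined by $\sigma_j$, the event

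$$A_j=\{(-1)^ju_n\ge1/2\text{ for some }n\in(n_{j-1},n_j]\}$$

has probability at least $1-2^{-j}$. Choose $\tau_{j+1}\in(0,\tau_j/2]$ so small that $n_jm\rho(2\tau_{j+1})\le2^{-j}$.

The functions $\sigma_j$ converge pointwise to a function $\sigma$ of the kind allowed in (12), and $\sigma=\sigma_j$ on $[2\tau_{j+1},1]$. With the same samples, the runs for $\sigma$ and $\sigma_j$ agree up to time $n_j$ unless $T_n<2\tau_{j+1}$ for some $n<n_j$. The latter event has probability at most $2^{-j}$. Thus, for the problem defined by $\sigma$, we have $P(A_j)\ge1-2^{1-j}$.

By the Borel–Cantelli lemma, w.p.1, $\limsup_nu_n\ge1/2$ and $\liminf_nu_n\le-1/2$. The iterates are bounded by Theorem 1(i). ■

**Corollary 2** *Let $\mu$ be uniform on $[0,1]^q$, let $s\in(0,1]$, and let B1 and B2 hold. Consider the problems which satisfy A1 – A3, have a Slater point, and for which $g(x,\cdot)$ is $s$-Hölder uniformly for $x$ in bounded sets. The algorithm (3) converges w.p.1 to a solution of every such problem if and only if*

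$$\sum_n\gamma_n\,\delta_n^{-s/(s+q)}<\infty .$$

**Proof** Take $\rho(t)=t^{q/s}$, so that $\kappa_n=\delta_n^{-s/(s+q)}$. In (12), $t(y)=(2r(y))^s$ and $t\sigma(t)$ is Lipschitz. Hence the problem constructed for Theorem 4(ii) belongs to the class, which proves necessity.

For sufficiency, we show that every problem in the class has modulus $\rho$. Let $g(x_0,\cdot)\le-\eta<0$, let $0<d=d(x,D)\le1$, and put $\bar g=\max_yg(x,y)>0$. The point $(\eta x+\bar gx_0)/(\eta+\bar g)$ is feasible, so

$$d\le\bar g\,(1+\operatorname{diam}D)/\eta .$$

Thus $\bar g\ge bd$ for a constant $b>0$. By the Hölder condition, $g(x,\cdot)\ge bd/2$ on a set whose measure is at least a positive constant times $d^{q/s}$. This gives (2), and Theorem 4(i) applies. ■

**Remark** *For $\gamma_n=n^{-a}$ and $\delta_n=n^b$ with $1/2<a\le1$ and $0<b<a$, the condition of Corollary 2 is $a+bs/(s+q)>1$. It forces $a>(s+q)/(2s+q)$. Among these step sizes, only $\gamma_n=1/n$ works for every dimension $q$ of the index set.*

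**Remark** *Take $s=q=1$, $a=3/4$ and $b=1/8$, and compose the problem of Theorem 4(ii) with the standard normal distribution function. The result is a problem with index set $R$ and Gaussian sampling. It satisfies the assumptions labeled A1 – A3 and C1 – C4 in [17], and its minimum is attained. Its iterates are bounded and fail to converge w.p.1. Hence the assumption C5 of [17] has to be read as excluding such nonunique minimizers. With a unique minimizer, Theorem 1(i) confirms the conclusion stated there under the present assumptions, and it does so without assuming bounded iterates.*

## References

[1] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[2] H. Attouch, M.-O. Czarnecki and J. Peypouquet, "Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities," *SIAM Journal on Optimization*, vol. 21, pp. 1251–1274, 2011.

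[3] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, vol. 28, pp. 125–155, 1975.

[4] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[5] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[6] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, pp. 25–46, 2005.

[7] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

[8] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385, 2021.

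[9] J. Descloux, "Approximations in $L^p$ and Chebyshev approximations," *Journal of the Society for Industrial and Applied Mathematics*, vol. 11, pp. 1017–1026, 1963.

[10] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Annals of Probability*, vol. 1, pp. 910–925, 1973.

[11] J. C. Gilbert, C. C. Gonzaga and E. Karas, "Examples of ill-behaved central paths in convex optimization," *Mathematical Programming*, vol. 103, pp. 63–94, 2005.

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[13] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, pp. 225–253, 2011.

[14] L. Pitt, "Probabilistic inductive inference," *Journal of the ACM*, vol. 36, pp. 383–433, 1989.

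[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[16] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[17] V. B. Tadić, S. P. Meyn and R. Tempo, "Randomized algorithms for semi-infinite programming problems," in *Proceedings of the European Control Conference*, 2003.

[18] M. Talagrand, "Compacts de fonctions mesurables et filtres non mesurables," *Studia Mathematica*, vol. 67, pp. 13–43, 1980.

[19] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM Journal on Optimization*, vol. 26, pp. 681–717, 2016.

[20] H. Zhang, L. Chen, J. Xu and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.
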